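# Sharp Limits on Compressing the Characteristic Value Function for Smooth and Bounded-Density Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how compactly the return distribution of a finite discounted Markov reward process with rewards in $[0,1]$ can be described to accuracy $\varepsilon$. Let $L=\log(1/\varepsilon)$ and $\lambda=\log(1/\gamma)$. Fix the discount factor $\gamma$, a bound $S\ge2$ on the number of states, and a bound $M>1$ on the reward densities. As $\varepsilon\to0$, $\Theta(e^{2\sqrt{\lambda L}})$ bits per state are necessary and sufficient. The best linear space chosen in advance has the much larger dimension $\exp((2+o(1))\lambda L/\log L)$. When the model is given, a pruned Characteristic Value Iteration finds the relevant frequencies, and its number of reward queries is optimal among deterministic algorithms up to a factor $O(L^2)$. For rewards whose characteristic functions decay like $|\omega|^{-\beta}$, with a large enough constant and $\gamma\ge1/2$, band-limiting is optimal among linear representations up to a constant factor. These results improve the polynomial approximation guarantee of Farahmand [2019] and disprove the logarithmic metric entropy bound stated there.

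## 1 Introduction

A distributional reinforcement learning algorithm must store a probability distribution at every state. Farahmand [2019] proposed storing its Fourier transform, the Characteristic Value Function (CVF), and computing it by Characteristic Value Iteration (CVI). The extended version of that work, whose numbering we follow, makes two claims about the size of this representation. If the reward characteristic functions decay like $|\omega|^{-\beta}$, discarding the frequencies above $b$ costs $O(b^{-1-\beta})$ per iteration (Theorem 12). Also, smooth band-limited CVFs have metric entropy $O(\log(1/\varepsilon))$ in the metric $d_{\infty,1}$ (Theorem 19, Part II). The choice of frequency weights is left open.

Guarantees for other representations are polynomial in the number $m$ of parameters, starting with categorical and quantile methods [Rowland et al., 2018, Dabney et al., 2018]. Gerstenberg et al. [2024] extend finitely supported approximations to general rewards. Bringas Miranda et al. [2026] obtain Wasserstein error $O(1/m)$ from $m$ moments, and Kullback–Leibler error $O(m^{-2r})$ if the return has a $C^r$ log-density. Closest to our question, Cai et al. [2026] study CVFs with a fixed mixture family and fixed probing frequencies. For regular return densities they prove Cramér errors $\Theta(1/m)$ for equally spaced atoms and $O(1/m^2)$ for uniform bins. The approximation lower bounds in these works concern particular representations.

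We determine what is possible over all representations, for two classes of rewards. The first is the $\beta$-smooth class of Farahmand [2019] (Section 3). The second only requires bounded densities, as in Zhang et al. [2023] (Section 4). Neither class contains rewards with atoms. For fixed $\gamma$ and $\varepsilon\to0$, the worst-case sizes per state are as follows.

| Rewards in $[0,1]$ | Dimension of the best fixed linear space | Bits, any representation |
|---|---|---|
| $\beta$-smooth (large enough constant, $\gamma\ge\frac12$) | $\Theta(e^{\sqrt{2\lambda L/\beta}})$ | $\Theta(\sqrt L\,e^{\sqrt{2\lambda L/\beta}})$ |
| density $\le M$, at most $S$ states (fixed $M>1$, $S\ge2$) | $\exp\big((2+o(1))\frac{\lambda L}{\log L}\big)$ | $\Theta(e^{2\sqrt{\lambda L}})$ |
| density $\le M$, any number of states | at least $\varepsilon^{-c}$ | at least $\varepsilon^{-c}$ |

The table holds in $d_{\infty,1}$ and in the total variation, Kolmogorov, Cramér, 1-Wasserstein and 2-smooth Wasserstein distances. The entries of the first two rows are smaller than every power of $1/\varepsilon$ and larger than every power of $L$. For the first row we also find the dependence on the horizon.

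The second row is our main result. A bounded density obeys no uniform Fourier decay, so significant frequencies of the CVF can lie very far out. However, Plancherel's identity forces them to be few, and the Bellman equation arranges them in a tree. Exploring this tree gives a nearly optimal algorithm, while every frequency grid fixed in advance is superpolynomially more expensive (Section 5).

Several ingredients are classical. Infinite convolutions of geometrically scaled uniform laws are known to be smooth, with rapidly decaying transforms [Jessen and Wintner, 1935, Rvachev, 1990]. Our coefficient counting follows Kolmogorov and Tikhomirov [1959]. Lemma 10 uses the argument of Nazarov [1998], and the tree search is in the spirit of Goldreich and Levin [1989] and Kushilevitz and Mansour [1993].

## 2 Characteristic value function and its complexity

Consider a Markov reward process with finite state space $\mathcal X$, transition kernel $\mathcal P$, rewards in $[0,1]$ and discount factor $0<\gamma<1$. The reward and the next state are independent given the current state. Stochastic policies are covered by taking state-action pairs as states. We write
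$$H=\frac1{1-\gamma},\qquad \lambda=\log\frac1\gamma,\qquad L=\log\frac1\varepsilon,\qquad h=\frac{2\pi}H .$$
For a measure or density $\mu$, let $\tilde\mu(\omega)=\int e^{j\omega z}\mu(\mathrm dz)$, where $j=\sqrt{-1}$. The characteristic functions $\tilde R$ of the reward and $\tilde V$ of the return satisfy [Farahmand, 2019]
$$\tilde V(\omega;x)=\tilde R(\omega;x)\sum_y\mathcal P(y|x)\tilde V(\gamma\omega;y).\tag{1}$$
CVI iterates this equation. Put $v(\omega)=\max_x|\tilde V(\omega;x)|$ and $\psi(\omega)=\max_x|\tilde R(\omega;x)|$. Then
$$v(\omega)\le v(\gamma\omega),\qquad v(\omega)\le\prod_{k\ge0}\psi(\gamma^k\omega).\tag{2}$$
An absorbing state with reward density $f$ has the CVF $\tilde V_f(\omega)=\prod_{k\ge0}\tilde f(\gamma^k\omega)$.

We measure errors in any norm on the signed measures of total mass zero on $[0,H]$ that satisfies
$$\sup_\omega\frac{|\tilde\mu(\omega)|}{H(1+\omega^2)}\le\|\mu\|\le H\,|\mu|([0,H]).\tag{3}$$
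Total variation and $d_{\infty,1}=\sup_\omega|\tilde\mu(\omega)/\omega|$ qualify. The 2-smooth Wasserstein distance qualifies by testing against $\cos(\omega z-\theta)/\max\{1,\omega^2\}$. The $L^p$ norms of the distribution function qualify by integration by parts.

**Definition 1.** Given a family of processes, let $\mathcal G$ be the set of return laws at all their states.

- $\mathcal N(\varepsilon)$ is the least number of balls of radius $\varepsilon$, centred at unit-mass signed measures on $[0,H]$, that cover $\mathcal G$.
- $D(\varepsilon)$ is the least dimension of a real linear space of signed measures on $[0,H]$ that has a unit-mass element within $\varepsilon$ of each member of $\mathcal G$.

Every representation needs $\log_2\mathcal N$ bits in the worst case. Categorical grids, fixed mixture families and orthogonal expansions need at least $D$ basis elements.

### 2.1 Tools for upper and lower bounds

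Define the cells $I_i=[ih,(i+1)h]$ for $i\ge0$, and let $v_i=\max_{I_i}v$. Note that $v_0=1$. Call $i$ a *child* of $i'$ if $i>i'$ and $\gamma I_i\cap I_{i'}\ne\emptyset$.

**Lemma 1.** *Each index has at most $1/\gamma+2$ children. Each $i\ge1$ is a child of some $i'$ with $v_{i'}\ge v_i$.*

*Proof.* The children of $i'$ lie in $[i'/\gamma-1,(i'+1)/\gamma]$. For the second claim, let $\omega\in I_i$ attain $v_i$, and let $k$ be the first integer with $\gamma^k\omega<ih$. Then $\gamma^{k-1}\omega\in I_i$, so $i$ is a child of $i'=\lfloor\gamma^k\omega/h\rfloor$. By (2), $v_{i'}\ge v(\gamma^k\omega)\ge v_i$. ∎

For a finitely supported complex sequence $(a_i)_{i\ge1}$, define the unit-mass signed density
$$p_a(z)=\frac1H\Big(1+2\operatorname{Re}\sum_{i\ge1}a_ie^{-jihz}\Big),\qquad z\in[0,H].$$
A law $\eta$ on $[0,H]$ with summable Fourier coefficients $\tilde\eta(ih)$ has its Fourier series as a density. Hence (3) gives
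$$\|\eta-p_a\|\le2H\sum_{i\ge1}|\tilde\eta(ih)-a_i|.\tag{4}$$

**Lemma 2.** *Suppose that $\#\{i\ge1:v_i\ge e^{-t}\}\le n(t)$ for all $t>0$ and all processes in the family. For $T>0$, let*
$$\epsilon_T=2H\Big(n(T)e^{-T}+\int_T^\infty n(t)e^{-t}\mathrm dt\Big).$$
*Then, for an absolute constant $C$,*
$$\log\mathcal N(\epsilon_T)\le C\Big(\frac{1+n(T)}\gamma+\int_0^Tn(t)\,\mathrm dt\Big).$$

*Proof.* Let $\mathcal A=\{i\ge0:v_i\ge e^{-T}\}$. For $i\in\mathcal A\setminus\{0\}$, let $a_i$ be the point of $e^{-T}(\mathbb Z+j\mathbb Z)$ nearest to $\tilde\eta(ih)$. Set the other $a_i$ to zero. Since
$$\sum_{i\notin\mathcal A}v_i\le\int_T^\infty n(t)e^{-t}\mathrm dt,\tag{5}$$
(4) bounds the error by $\epsilon_T$.

To encode $\mathcal A$, go through its elements in increasing order and record which children of each belong to $\mathcal A$. By Lemma 1, this determines $\mathcal A$ and takes at most $(1/\gamma+2)(1+n(T))$ bits. A self-delimiting code for $a_i$ takes $O(1+\log(e^Tv_i))$ bits, and $\sum_{i\in\mathcal A\setminus\{0\}}\log(e^Tv_i)\le\int_0^Tn(t)\,\mathrm dt$. ∎

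**Lemma 3.** *Let $\omega_1,\dots,\omega_N\in(0,b]$ and $\bar\varepsilon=H(1+b^2)\varepsilon$. Let $z_i,A_i\in\mathbb C$ with $|A_i|\ge A>0$.*

*(a) Suppose that for each $\theta\in[-1,1]^N$, some $\eta_\theta\in\mathcal G$ has $\tilde\eta_\theta(\omega_i)=z_i+\theta_iA_i$ for all $i$. If $A>\bar\varepsilon$, then $\log\mathcal N(\varepsilon)\ge N\log(A/\bar\varepsilon)$ and $D(\varepsilon)\ge N$.*

*(b) Suppose that $\eta_1,\dots,\eta_N\in\mathcal G$ have $\tilde\eta_l(\omega_i)=A_i\mathbb I\{i=l\}$. If $A>N\bar\varepsilon$, then $D(\varepsilon)\ge N$.*

*Proof.* By (3), the linear map $\mu\mapsto(\operatorname{Re}(\tilde\mu(\omega_i)/A_i))_{i\le N}$ sends measures within distance $\varepsilon$ to vectors within $\ell_\infty$ distance $\bar\varepsilon/A$. In (a), the image of $\mathcal G$ contains a cube of side 2, and comparing volumes bounds $\mathcal N$.

If $D<N$, some $w$ with $\|w\|_1=1$ is orthogonal to the image of the approximating space. Then $|\langle w,\cdot\rangle|\le\bar\varepsilon/A$ on the image of $\mathcal G$. But this quantity reaches $1$ on the cube in (a), and reaches $1/N$ on some coordinate vector in (b). ∎

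The proof only uses values at the $\omega_i$. For $d_{\infty,1}$, our lower bounds therefore also hold when the approximants are arbitrary functions of $\omega$.

## 3 Smooth rewards

Let $\mathcal S(\beta,\kappa)$ be the family of finite processes with
$$|\tilde R(\omega;x)|\le(1+\omega^2/\kappa^2)^{-\beta/2}\qquad\text{for all }\omega,x.\tag{6}$$
Up to constants, this is the upper half of Definition 2 of Farahmand [2019]. Indeed, suppose that a characteristic function $\phi$ has $|\phi(\omega)|\le c_1|\omega|^{-\beta}\le\frac12$ for $|\omega|\ge\omega_1$. Iterating the standard inequality $1-|\phi(2\omega)|^2\le4(1-|\phi(\omega)|^2)$ gives $1-|\phi(\omega)|^2\ge3\omega^2/(16\omega_1^2)$ for $|\omega|\le\omega_1$. So (6) holds with $\kappa$ depending only on $\beta,c_1,\omega_1$.

In this section $\gamma\ge1/2$, so $1/H\le\lambda\le2/H$. Constants depend only on $\beta$ and $\kappa$ unless we say otherwise. Define
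$$\ell(y)=\frac\beta{2\lambda}\log^2(1+y),\qquad u(t)=\sqrt{2\lambda t/\beta},\qquad B(t)=H(e^{u(t)}-1).$$
Thus $\ell(y)\le t$ exactly when $y\le B(t)/H$.

**Lemma 4.** *For $y\ge0$, $\ \ell(y/2)\le\frac\beta2\sum_{k\ge0}\log(1+\gamma^{2k}y^2)\le\ell(4y)$.*

*Proof.* Let $J(y)=\int_0^y\log(1+t^2)\,\mathrm dt/t$. By comparison with an integral, the sum lies between $J(y)/\lambda$ and $J(y/\gamma)/\lambda\le J(2y)/\lambda$.

Next, $z\frac{\mathrm d}{\mathrm dz}\log^2(1+z)=\log a^2$ with $a=(1+z)^{z/(1+z)}$. Bernoulli's inequality, with exponents $1/(1+z)$ and $z/(1+z)$, gives
$$1+\frac{z^2}{1+2z}\le a\le1+\frac{z^2}{1+z}.$$
Hence $1+z^2/4\le a^2\le1+4z^2$. Integrating gives $J(z/2)\le\log^2(1+z)\le J(2z)$, and the claim follows. ∎

**Lemma 5.** *There are a density $f_*$ on $[0,1/2]$ and $\kappa_*>0$, depending only on $\beta$, such that $|\tilde f_*(\omega)|\asymp(1+|\omega|)^{-\beta}$ and $|\tilde V_{f_*}(\omega)|\ge e^{-\ell(4|\omega|/\kappa_*)}$.*

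*Proof.* Take a smooth $\zeta:[0,\infty)\to[0,1]$ that equals one on $[0,1/4]$ and vanishes beyond $1/2$. Let $f_*(z)\propto z^{\beta-1}e^{-az}\zeta(z)$. Before normalization, its transform is
$$\Gamma(\beta)(a-j\omega)^{-\beta}-\int_0^\infty z^{\beta-1}(1-\zeta(z))e^{-(a-j\omega)z}\mathrm dz .$$
Integrating by parts $m=\lfloor\beta\rfloor+1$ times bounds the integral by $C|a-j\omega|^{-m}$, with $C$ independent of $a$. For large $a$, this is at most half the modulus of the first term, which proves the first claim.

We also have $|\tilde f_*(\omega)|\ge1-\omega^2/2$. Together, these bounds give $|\tilde f_*(\omega)|\ge(1+\omega^2/\kappa_*^2)^{-\beta/2}$ for small enough $\kappa_*$. Now apply Lemma 4. ∎

**Theorem 6.** *For every $\beta>0$ there is $\kappa_0$ such that the following hold for $\mathcal S(\beta,\kappa)$ with $\kappa\ge\kappa_0$, uniformly over $\gamma\in[1/2,1)$.*

*(a) Let $e(b)$ be the worst-case limiting $d_{\infty,1}$ error of CVI with every iterate truncated to $[-b,b]$. For all $b>0$,*
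$$b^{-1}e^{-\ell(4b/\kappa_*)}\le e(b)\le b^{-1}e^{-\ell(b/(2\kappa))}.$$

*(b) There is $C_0$ such that for $\varepsilon\le H^{-C_0}$ and $u=u(L)$,*
$$D(\varepsilon)\asymp H(e^u-1),\qquad \log\mathcal N(\varepsilon)\asymp H(e^u-1)\frac L{1+u}.$$
*A truncated Fourier series attains this order of $D$.*

*(c) For fixed $\gamma$ and small $\varepsilon$, the orders in (b) are attained by two-state processes, with constants that also depend on $\gamma$.*

*Proof.* By (2) and Lemma 4,
$$v(\omega)\le e^{-\ell(|\omega|/(2\kappa))}.\tag{7}$$

(a) Since $\gamma[-b,b]\subset[-b,b]$, truncated and exact CVI agree on $[-b,b]$. The limiting error is therefore $\sup_{|\omega|>b}v(\omega)/|\omega|$. Use (7) for the upper bound and Lemma 5 for the lower bound.

(b) Put $\tau=\log H+u+1$. Since $u^2\le4L/(\beta H)$, we have $(1+u)\tau\le CL$. Moreover, $\tau/L$ is as small as we wish when $C_0$ is large.

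Suppose that $|T-L|\le\min\{L/2,\,C'L/(1+u)\}$. Then $|u(T)-u|\le u|T-L|/L\le\min\{u/2,C'\}$, so
$$B(T)\asymp B(L),\qquad \frac T{1+u(T)}\asymp\frac L{1+u}.\tag{8}$$
Both choices of $T$ below satisfy this condition. Also, $B(L)\ge Hu$ and $L/(1+u)$ are large when $C_0$ is large.

*Upper bounds.* By (7), $v_i\ge e^{-t}$ implies $i\le n(t):=\kappa B(t)/\pi$. Take $T=L+C_1\tau$. We have $u'(t)\le1/2$ for $t\ge T$, so $\epsilon_T\le CH^2e^{u(T)-T}\le\varepsilon$ for a suitable $C_1$. By (4) and (5), $D\le2n(T)+1$. The substitution $s=u(t)$ and the monotonicity of $B$ give
$$\int_0^TB(t)\,\mathrm dt\le B(T)\min\{T,\,2T/u(T)\}.$$
Lemma 2 and (8) now give the bound on $\log\mathcal N$.

*Lower bounds.* Take
$$T=L-C_1\tau-\frac L{4(1+u)},\qquad N=\Big\lfloor\frac{\gamma\kappa_*B(T)}{16\pi}\Big\rfloor,\qquad \omega_i=\frac{4\pi i}{\gamma H},\qquad b=\omega_N .$$
Lemma 5 gives $|\tilde V_{f_*}|\ge e^{-T}$ on $[0,b]$. A root state has reward density $f_*$ and moves to an absorbing state $y\in\{0,\dots,2N\}$ with probability
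$$\frac1{2N+1}\Big(1+\frac1N\sum_{i=1}^N\theta_i\cos\frac{2\pi iy}{2N+1}\Big),\qquad\theta\in[-1,1]^N.$$
The reward density at $y$ is $f_*$ shifted by $y/(4N+2)$. This shifts the return from the root by $\gamma Hy/(4N+2)$.

By discrete orthogonality, the CVF of the root at $\omega_i$ is $\theta_i\tilde V_{f_*}(\omega_i)/(2N)$. So Lemma 3(a) applies with $A=e^{-T}/(2N)$. Since $\log(2NH(1+b^2))\le C_1\tau$ for a suitable $C_1$, we have $\log(A/\bar\varepsilon)\ge L/(4(1+u))$. With (8), this gives both lower bounds.

(c) Let $m=\lfloor\beta\rfloor+1$, and let $\chi$ be the density of a sum of $m$ independent uniform variables on $[0,1/m]$. Then $|\tilde\chi(\omega)|\le C(1+|\omega|)^{-m}$, and $\tilde\chi$ vanishes at the nonzero multiples of $2\pi m$. Set
$$\omega_i=2\pi mi,\qquad N=\Big\lfloor\frac{\kappa_*B(T)}{8\pi mH}\Big\rfloor,\qquad b=\omega_N,\qquad \delta=\frac1{N(1+b)^m}.$$
The root has reward density
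$$\tfrac12f_*(z)+\tfrac12\chi(z)\Big(1+\delta\sum_{i\le N}\theta_i\cos\omega_iz\Big)$$
and moves to an absorbing state with reward density $f_*$.

Because $1+|\omega|\le(1+b)(1+|\omega\pm\omega_i|)$, the transform of the second summand is $O((1+|\omega|)^{-m})$, uniformly in $N$ and $\theta$. So (6) holds for large enough $\kappa_0$. The CVF of the root at $\omega_i$ is
$$\big(\tfrac12\tilde f_*(\omega_i)+\tfrac14\delta\theta_i\big)\tilde V_{f_*}(\gamma\omega_i).$$
Take $A=\delta e^{-T}/4$. As $\log(1/\delta)=O(\tau)$, the argument of (b) applies with a larger $C_1$. ∎

For fixed $\gamma$, the error in (a) is $\exp(-(\frac\beta{2\lambda}+o(1))\log^2b)$. Theorems 5 and 12 of Farahmand [2019] give $O(Hb^{-1-\beta})$. Part (b) shows that no other basis saves more than a constant factor in dimension. It also shows a change of regime: for $C_0\log H\le L\le H$, the dimension is $\Theta(\sqrt{HL})$ and the number of bits is $\Theta(\sqrt H L^{3/2})$. All the hard instances satisfy the lower half of Definition 2 of that work as well.

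## 4 Rewards with bounded densities

Let $\mathcal B(S,M)$ be the family of processes with at most $S$ states whose rewards have densities bounded by $M$. From now on $\gamma\in(0,1)$, $S\ge2$ and $M>1$ are fixed, and the constants $c,C$ may depend on them.

The next lemma bounds the number of significant frequencies and how far out they can lie.

**Lemma 7.** *Every process in $\mathcal B(S,M)$ satisfies:*

*(a) $\#\{i\ge1:v_i\ge e^{-t}\}\le Ct^{-1/2}e^{2\sqrt{\lambda t}}$ for all $t>0$.*

*(b) $v(\omega)\le(C/K)^{K/2}$ for all integers $K\ge1$ and all $\omega\ge2\pi\gamma^{-K}$.*

*Proof.* Let $\psi^*(\omega)=\max_{|\nu-\omega|\le h}\psi(\nu)$. For $\phi=\tilde R(\cdot;x)$, Plancherel's identity bounds both $\int|\phi|^2$ and $\int|\phi'|^2$ by $2\pi M$. On an interval $I$ of length $2h$,
$$\max_I|\phi|^2\le\frac1{2h}\int_I|\phi|^2+2\int_I|\phi\phi'|.$$
Integrating over the centre of $I$ and summing over states gives
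$$\int_0^\infty\psi^*(\omega)^2\mathrm d\omega\le W:=\pi SM(1+4h).\tag{9}$$

(a) Let
$$E=\Big\{\omega>0:\prod_{k\ge0}\psi^*(\gamma^k\omega)\ge e^{-t}\Big\}.$$
By (2), $E$ contains every cell $I_i$ with $i\ge1$ and $v_i\ge e^{-t}$. Since $\psi^*\le1$, we have $\gamma E\subset E$, and (9) shows that $E$ has finite measure. Put $F=E\setminus\gamma E$. Then $|E|=H|F|$, and the sets $\gamma^kF=\gamma^kE\setminus\gamma^{k+1}E$ are disjoint.

For $\omega\in F$ and any $K\ge1$, the AM–GM inequality gives
$$\gamma^{(K-1)/2}e^{-2t/K}\le\frac1K\sum_{k<K}\gamma^k\psi^*(\gamma^k\omega)^2 .$$
Integrate over $F$. The $k$-th summand becomes $\int_{\gamma^kF}(\psi^*)^2$, so disjointness and (9) yield
$$|F|\le\frac WK\exp\Big(\frac{2t}K+\frac{\lambda(K-1)}2\Big).$$
For $K=\lceil2\sqrt{t/\lambda}\rceil$, each term in the exponent is at most $\sqrt{\lambda t}$. The number of cells is at most $H|F|/h$, which proves (a).

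(b) The points $\gamma^k\omega$, $0\le k<K$, are $h$-separated. Hence $h\sum_{k<K}\psi(\gamma^k\omega)^2\le W$. By (2) and AM–GM, $v(\omega)\le(W/(hK))^{K/2}$. ∎

### 4.1 Hard reward densities

For lower bounds we must keep a long product of Fourier transforms away from zero. We first show that a generic mixture avoids accidental cancellation. Put $\rho=\min\{1,M-1\}$. For $b\ge2$, let $K_b=\lfloor(\log b)/\lambda\rfloor+1$. When $\nu\le b$, at most $K_b$ integers $k\ge0$ have $\gamma^k\nu\ge1$.

**Lemma 8.** *Let $g:[0,1]\to[-1,1]$ be measurable and let $\nu_1,\dots,\nu_N\in(0,b]$. There is a density $f\le M$ on $[0,1]$ such that, for more than half of the indices $i$,*
$$|\tilde V_f(\nu_i)|\ge C^{-K_b}\prod_{k\ge0:\ \gamma^k\nu_i\ge1}\max\Big\{|\tilde g(\gamma^k\nu_i)|,\frac1{\gamma^k\nu_i}\Big\}.$$

*Proof.* For $s\in[0,1]$, let
$$f_s(z)=1+\frac\rho2(1-2z)+\frac{\rho s}4\Big(g(z)-\int_0^1g\Big).$$
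This is a density with $|f_s-1|\le\rho$. Write $\tilde f_s=\tilde f_0+sw$. For $\omega\ge1$, integration by parts gives
$$\operatorname{Im}\tilde f_0(\omega)\ge\frac\rho\omega\Big(1-\frac{\sin\omega}\omega\Big)\ge\frac\rho{7\omega}.$$
Also $|\tilde g(\omega)|\le4|w(\omega)|/\rho+2/\omega$. Therefore
$$U(\omega):=\max\{|\tilde f_0(\omega)|,|w(\omega)|\}\ge\frac\rho{18}\max\{|\tilde g(\omega)|,1/\omega\}.\tag{10}$$

If $|\tilde f_0|\ge2|w|$, then $U/|\tilde f_s|\le2$. Otherwise $U/|\tilde f_s|\le2/|s+\operatorname{Re}(\tilde f_0/w)|$. In both cases $\int_0^1\log^+(U/|\tilde f_s|)\,\mathrm ds\le4$.

Let $Y_i(s)$ be the sum of $\log^+(U/|\tilde f_s|)$ over the frequencies $\gamma^k\nu_i\ge1$. For some $s$, the average of $Y_i(s)$ over $i$ is at most $4K_b$. Then $Y_i(s)\le8K_b$ for more than half of the $i$. Finally, $|\tilde f_s(\omega)|\ge\cos\omega\ge e^{-\omega^2}$ for $0\le\omega<1$, so the remaining factors have product at least $e^{-1/(1-\gamma^2)}$. Combine these bounds with (10). ∎

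We apply this lemma to two functions. The first spreads its energy over all frequencies up to $b$.

**Lemma 9.** *Let $b\ge2$, $\Lambda=2\log b$ and $g(z)=\sin(e^{\Lambda z})$ on $[0,1]$. For $1\le\omega\le b$,*
$$\max\{|\tilde g(\omega)|,1/\omega\}\ge\tfrac1{10}(\Lambda\omega)^{-1/2}.$$

*Proof.* If $\omega\le100\Lambda$, the term $1/\omega$ suffices. Otherwise $\xi=\omega/\Lambda$ lies in $[100,b]$, and
$$\tilde g(\omega)=\frac1\Lambda\int_1^{b^2}t^{j\xi-1}\sin t\,\mathrm dt .$$
We use the identities $\int_0^\infty t^{z-1}\sin t\,\mathrm dt=\Gamma(z)\sin(\pi z/2)$ for $|\operatorname{Re}z|<1$ and $|\Gamma(j\xi)|^2=\pi/(\xi\sinh\pi\xi)$ [DLMF, §§5.4, 5.9]. They show that the integral over $(0,\infty)$ has modulus
$$\Big(\frac\pi{2\xi}\tanh\frac{\pi\xi}2\Big)^{1/2}\ge\xi^{-1/2}.$$
One integration by parts bounds the part over $(0,1)$ by $2/\xi$. Another bounds the part over $(b^2,\infty)$ by $(2+\xi)/b^2\le3/\xi$. Thus
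$$|\tilde g(\omega)|\ge\frac{\xi^{-1/2}-5/\xi}\Lambda\ge\tfrac12(\Lambda\omega)^{-1/2}.\qquad∎$$

The second function concentrates its energy on one geometric progression. The proof is Nazarov's [1998] use of Bang's sign-selection argument, adapted to our frequencies.

**Lemma 10.** *For $b\ge2$ and $0<\nu\le b$, there is $g:[0,1]\to[-1,1]$ with $|\tilde g(\gamma^k\nu)|\ge cK_b^{-1/2}$ for all $k\ge0$ such that $\gamma^k\nu\ge1$.*

*Proof.* For these $k$, let $e_k(z)=K_b^{-1/2}\cos(\gamma^k\nu z)$. All integrals are over $[0,1]$. Since $\int\cos^2(\omega z)\,\mathrm dz\ge1/4$ for $\omega\ge1$, we have $\int|e_k|\ge K_b^{-1/2}/4$. For $k<l$,
$$\Big|\int e_ke_l\Big|\le\frac1{K_b(\gamma^k\nu-\gamma^l\nu)}\le\frac1{K_b(\gamma^{k-l}-1)}.$$
Hence $G=\sum_k\sigma_ke_k$ has $\int G^2\le C$ for every choice of signs $\sigma_k$.

Let $\Phi'=\arctan$, and choose the signs that maximize $\int\Phi(G)$. Flipping $\sigma_k$ cannot increase this integral. Taylor's theorem, with $\Phi''(t)=1/(1+t^2)$ and $|e_k|\le1$, followed by the Cauchy–Schwarz inequality, gives
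$$\sigma_k\int e_k\arctan G\ \ge\ \int\frac{e_k^2}{1+(|G|+2)^2}\ \ge\ \frac{(\int|e_k|)^2}{\int(1+(|G|+2)^2)}\ \ge\ \frac c{K_b}.$$
Take $g=\frac2\pi\arctan G$. ∎

### 4.2 Metric entropy and linear dimension

**Theorem 11.** *Fix $\gamma\in(0,1)$, $S\ge2$ and $M>1$. For $\mathcal B(S,M)$ and any norm satisfying (3), as $\varepsilon\to0$,*
$$\log\mathcal N(\varepsilon)\asymp e^{2\sqrt{\lambda L}},\qquad \log D(\varepsilon)=\frac{2\lambda L}{\log L-\log\log L+O(1)}.$$

*Proof.* **Upper bound on $\mathcal N$.** Apply Lemma 2 with the function $n$ from Lemma 7(a) and $T=L+4\sqrt{\lambda L}$. Then $\sqrt T=\sqrt L+O(1)$. For small $\varepsilon$,
$$\epsilon_T\le Ce^{2\sqrt{\lambda T}-T}\le\varepsilon,\qquad n(T)+\int_0^Tn(t)\,\mathrm dt\le Ce^{2\sqrt{\lambda L}}.$$

**Lower bound on $\mathcal N$.** Let $\omega_i=2\pi i$ for $i\le N$, and put $b=2\pi N$ and $y=\log b$. Apply Lemma 8 with $\nu_i=\gamma\omega_i$ and the function of Lemma 9. We have $K_b\le y/\lambda+1$ and $\sum_{k\ge0}(y-\lambda k)_+\le y^2/(2\lambda)+y$. So there are a density $f\le M$ and a set $\mathcal I$ of more than $N/2$ indices with
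$$-\log|\tilde V_f(\gamma\omega_i)|\le\frac{y^2}{4\lambda}+\frac{y\log y}{2\lambda}+Cy,\qquad i\in\mathcal I.$$
Let a root state have reward density
$$1+\frac\rho N\sum_{i\in\mathcal I}\theta_i\cos(2\pi iz),\qquad\theta\in[-1,1]^{\mathcal I},\tag{11}$$
and move to an absorbing state with reward density $f$. For $i\in\mathcal I$, the CVF of the root at $\omega_i$ is $\theta_iA_i$, where $A_i=\rho\tilde V_f(\gamma\omega_i)/(2N)$. With $A=\min_{\mathcal I}|A_i|$ and a large constant $C'$,
$$\log(A/\bar\varepsilon)\ge L-\frac{(y+\log y+C')^2}{4\lambda}+y .$$
Put $y_0=2\sqrt{\lambda L}$, and choose the largest $N$ for which $y\le y_0-\log y_0-C'$. Then
$$N\asymp L^{-1/2}e^{2\sqrt{\lambda L}},\qquad\log(A/\bar\varepsilon)\ge y\asymp\sqrt L.\tag{12}$$
Lemma 3(a) gives $\log\mathcal N\ge Ny/2$, as required.

**Upper bound on $D$.** By Lemma 7(b),
$$\sum_{i:\ ih\ge2\pi\gamma^{-K}}v(ih)\le\sum_{k\ge K}H\gamma^{-k-1}(C/k)^{k/2}\le C_1^KK^{-K/2}.$$
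So (4) gives $D\le2H\gamma^{-K}+1$ whenever $\frac12K\log K-C_2K\ge L$. For a large constant $C_3$, this condition holds with
$$K=\Big\lceil\frac{2L}{\log L-\log\log L-C_3}\Big\rceil .$$

**Lower bound on $D$.** Again let $\omega_i=2\pi i$ and $b=2\pi N$, and put $K=K_b$. For each $i\le N$, apply Lemmas 10 and 8 to the single frequency $\gamma\omega_i$. This gives a density $f^{(i)}\le M$ with $|\tilde V_{f^{(i)}}(\gamma\omega_i)|\ge C^{-K}K^{-K/2}$. Since $b\le e^{\lambda K}$, we get
$$\frac\rho{2N}|\tilde V_{f^{(i)}}(\gamma\omega_i)|>\bar\varepsilon\qquad\text{for all }i\le N\tag{13}$$
whenever $\frac12K\log K+C_2K\le L$. For a large constant $C_3$, this condition holds if $K\le2L/(\log L-\log\log L+C_3)$. Take the largest such $N$, and note that $\log N=\lambda K+O(1)$.

Let $\eta_l$ be the return law of a root with reward density $1+\rho\cos(2\pi lz)$ that moves to an absorbing state with reward density $f^{(l)}$. Then
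$$\tilde\eta_l(\omega_i)=\tfrac\rho2\tilde V_{f^{(i)}}(\gamma\omega_i)\,\mathbb I\{i=l\}.$$
Lemma 3(b) and (13) give $D\ge N$. ∎

The exponent $2\sqrt{\lambda L}$ is the one Theorem 6 gives for $\beta=1/2$. At the level of this exponent, a bounded density is worth half an order of Fourier decay. Only a representation that adapts to the process can use this, since $D$ exceeds every power of $\log\mathcal N$.

*Remark 1.* Theorem 11 disproves the $d_{\infty,1}$ bound in Theorem 19, Part II, of Farahmand [2019]. That bound concerns the class $\mathcal F^s_{b,r}$ of $b$-band-limited functions with $C^s$ norm at most $r$ on $(-b,b)$, and reads
$$\log\mathcal N(\varepsilon,\mathcal F^s_{b,r},d_{\infty,1})\le|\mathcal X|\,s\log(2erb^{(s-1)/2}/\varepsilon).$$
Fix any $s\ge1$, and take $r=\sum_{k=0}^sH^k$ and $b=1/\varepsilon$. Every CVF with rewards in $[0,1]$ is within $\varepsilon$ of its truncation, which lies in $\mathcal F^s_{b,r}$. The bound would thus give entropy $O(L)$ for $\mathcal B(2,M)$, contradicting Theorem 11. The gap is in Proposition 18 of that work. It quantizes a Taylor remainder coefficient as a single number, although the intermediate point depends on $\omega$.

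The bound on the number of states cannot be dropped.

**Proposition 12.** *Fix $\gamma\in(0,1)$ and $M>1$. For $\bigcup_S\mathcal B(S,M)$ and small $\varepsilon$, both $D(\varepsilon)$ and $\log\mathcal N(\varepsilon)$ are at least $\varepsilon^{-c}$, where $c>0$ depends only on $\gamma$ and $M$.*

*Proof.* For each $\nu\ge1$, some density $f\le M$ has $|\tilde f(\nu)|\ge\rho/144$. To see this, take $g(z)=\cos\nu z$ in (10) and choose $f_0$ or $f_1$.

Let $\omega_i=2\pi i/\gamma$ for $i\le N$, and let $b=\omega_N$. A root with reward density $f_0$ moves to one of $N$ chains, chosen uniformly. At time 1, chain $i$ has reward density $1+\rho\theta_i\cos(2\pi iz)$. At each time $k\ge2$ with $\gamma^k\omega_i\ge1$, it uses the density just described for $\nu=\gamma^k\omega_i$. It then enters an absorbing state with uniform rewards.

Only chain $i$ contributes to the CVF of the root at $\omega_i$. This value is $\theta_iA_i$, where $|A_i|\ge b^{-C}$. Apply Lemma 3(a) with $N=\lceil\varepsilon^{-c}\rceil$ and $c$ small. ∎

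## 5 Pruned characteristic value iteration

We now show that the significant frequencies can be found efficiently. An algorithm knows $\gamma$, $S$, $M$ and $\mathcal P$, and uses exact real arithmetic. It learns about the rewards only through *queries*, each of which returns one value $\tilde R(\omega;x)$. It must approximate the return law at every state within $\varepsilon$. We call it *nonadaptive* if its queries do not depend on the answers.

To evaluate $\tilde V(\omega;\cdot)$ at one frequency, start with the all-ones vector at frequency $\gamma^k\omega$ and apply (1) $k$ times. The error is at most $\gamma^k|\omega|H$.

Let $T=L+4\sqrt{\lambda L}$, $\delta=e^{-T}$ and $q=\lceil T\rceil$. *Pruned CVI* starts with a queue containing the index 0. It repeats the following steps until the queue is empty.

1. Remove an index $i$. Evaluate $\tilde V$ to accuracy $\delta/(8q)$ at $ih$ and at the $q$ Chebyshev nodes of $I_i$.
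2. If a computed value at some node and state has modulus at least $\delta/(4q)$, keep $i$ and enqueue those of its children that have not been enqueued before.

At each state it outputs $p_a$, where $a_i$ is the computed value at $ih$ if $i$ was kept, and zero otherwise.

**Theorem 13.** *Fix $\gamma\in(0,1)$, $S\ge2$, $M>1$ and a norm satisfying (3). The following hold on $\mathcal B(S,M)$ for small $\varepsilon$.*

*(a) Pruned CVI has error at most $\varepsilon$. It keeps $O(L^{-1/2}e^{2\sqrt{\lambda L}})$ frequencies, and it uses $O(L^{3/2}e^{2\sqrt{\lambda L}})$ queries and operations.*

*(b) Every deterministic algorithm with error at most $\varepsilon$ needs $\Omega(L^{-1/2}e^{2\sqrt{\lambda L}})$ queries in the worst case.*

*(c) For deterministic nonadaptive algorithms, the optimal number $Q$ of queries satisfies*
$$\log Q=\frac{2\lambda L}{\log L-\log\log L+O(1)}.$$

*Proof.* (a) We use two standard facts about interpolation at $q$ Chebyshev nodes on an interval of length $h$. The error for a function $\phi$ is at most $2(h/4)^q\|\phi^{(q)}\|_\infty/q!$, and the Lebesgue constant is at most $1+\frac2\pi\log q\le q$.

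The $q$-th derivative of $\tilde V(\cdot;x)$ is bounded by $H^q$. So for large $T$ the interpolation error is at most $2(\pi/2)^q/q!\le\delta/2$. If $v_i\ge\delta$, some true node value therefore has modulus at least $\delta/(2q)$, and $i$ is kept once it is examined. By Lemma 1 and induction on $i$, every index with $v_i\ge\delta$ is examined and kept.

Conversely, a kept index has $v_i\ge\delta/(8q)$. Since $\sqrt{T+\log8q}=\sqrt L+O(1)$, Lemma 7(a) gives the stated number of kept indices. By Lemma 1, the number of examined indices has the same order. By Lemma 7(b), their frequencies are at most $e^{O(L)}$. Each examined index thus needs $q+1$ evaluations of $O(L)$ steps each. Finally, (4) and (5) bound the error by $Ce^{2\sqrt{\lambda L}-T}\le\varepsilon$.

(b) Use the family (11) with $N$ as in (12), and run the algorithm on $\theta=0$. Requiring the same answers to its $Q$ queries imposes at most $2Q$ homogeneous real linear conditions on $\theta$. If $2Q<|\mathcal I|$, these have a solution with $\|\theta\|_\infty=1$. The algorithm then gives the same output on $\theta$ and $-\theta$.

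At some $\omega_i$, the two CVFs of the root differ by at least $2A>2\bar\varepsilon$. By (3), the two return laws are more than $2\varepsilon$ apart, so the algorithm fails on one of them.

(c) For the upper bound, evaluate the Fourier coefficients used to bound $D(\varepsilon/2)$ in Theorem 11. Each takes $O(L)$ predetermined queries. This extra factor is absorbed by the $O(1)$ term.

For the lower bound, take $N$ as in (13) and the same two-state transition kernel. Suppose that $2Q<N$. Then some $\theta\in\mathbb R^N$ with $\|\theta\|_\infty=1$ makes the transform of $\sum_l\theta_l\cos(2\pi lz)$ on $[0,1]$ vanish at every queried frequency. Choose $i$ with $|\theta_i|=1$, and give the absorbing state the reward density $f^{(i)}$.

The two root densities $1\pm\frac\rho N\sum_l\theta_l\cos(2\pi lz)$ produce identical answers. By (13), their CVFs differ by more than $2\bar\varepsilon$ at $\omega_i$, so the algorithm again fails on one of them. ∎

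Parts (a) and (b) differ by a factor $L^2$, which is negligible next to $e^{2\sqrt{\lambda L}}$. Part (c) applies to every fixed grid, whether uniform, geometric or otherwise.

## 6 Conclusion

For $\beta$-smooth rewards, band-limited CVI is far more accurate than its original analysis indicates. Under the conditions of Theorem 6, a truncated Fourier series is optimal among linear representations. For bounded densities and a fixed number of states, the metric entropy is $\Theta(e^{2\sqrt{\lambda L}})$, and every fixed linear space or frequency grid is superpolynomially larger. In both settings, logarithmic entropy is impossible even with two states.

We have not determined how the constants in Theorem 11 depend on $S$ and $H$, or the exponent in Proposition 12. Our algorithm evaluates the reward characteristic functions exactly, and our query lower bounds are for deterministic algorithms. It remains open whether pruning gives a similar benefit when the CVF is fitted from samples.

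## References

J. Bringas Miranda, A. Garivier, and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

Z. Cai, Z. Wei, and H. Zhong. Spectral distributional reinforcement learning: A statistical analysis. arXiv:2612.26577, 2026.

W. Dabney, M. Rowland, M. G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 5.

A.-m. Farahmand. Value function in frequency domain and the characteristic value iteration algorithm. *NeurIPS*, 2019. Extended version.

J. Gerstenberg, R. Neininger, and D. Spiegel. On policy evaluation algorithms in distributional reinforcement learning. arXiv:2407.14175, 2024.

O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

B. Jessen and A. Wintner. Distribution functions and the Riemann zeta function. *Transactions of the AMS*, 38, 1935.

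A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22, 1993.

F. L. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Mathematical Journal*, 9, 1998.

M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

V. A. Rvachev. Compactly supported solutions of functional-differential equations and their applications. *Russian Mathematical Surveys*, 45, 1990.

L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang. Estimation and inference in distributional reinforcement learning. arXiv:2309.17262, 2023.
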